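\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LP}{\mathtt{LP}}
\newcommand{\Round}{\mathtt{Round}}

\title{On Graph Supermodular Contracts and Fractional Cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the multi-agent linear contract problem in which the agents are the $n$ nodes of a graph and the principal's reward is the number of edges among the working agents, divided by $\binom n2$. Deo-Campo Vuong, Dughmi, Patel and Prasad (2023) gave a randomized additive PTAS for equal costs. Pashkovich and Skitsko (2024) extended it to arbitrary costs by a more involved argument.

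We give one short proof of both results. For arbitrary nonnegative costs and $\epsilon\in(0,\frac17]$, our algorithm runs in time $n^{O(1/\epsilon^4)}$ and comes within $6\epsilon$ of the optimal utility with probability at least $1-\frac1n$. The earlier proofs delete nodes from an optimal set and track the effect on the payments. We instead maximize a quadratic function of node weights. The first-order condition at the maximizer bounds each agent's expected payment, whatever her cost, and leaves enough slack to absorb the errors from sampling and rounding.
\end{abstract}

\section{Introduction}

Contract theory asks how a principal should pay for work that she cannot observe. In the multi-agent model of \cite{BFN,DEFK}, each agent either works or shirks, and the set of working agents determines the probability that a project succeeds. The principal promises each agent a share of the reward. The share needed to make an agent work is that agent's cost divided by her marginal contribution.

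Deo-Campo Vuong et al.~\cite{DDPP} studied this model when agents are complements, and singled out the case in which the complementarities are the edges of a graph. The principal then chooses a set $S$ of nodes to maximize
\[
  \Bigl(1-\sum_{v\in S}\frac{c_v}{\deg_S(v)}\Bigr)\cdot\frac{|E(S)|}{\binom n2}.
\]
They showed that, unless $\mathrm P=\mathrm{NP}$, this problem has no multiplicative approximation and no additive FPTAS. Their main technical theorem \cite[Main Result~3]{DDPP} is an additive PTAS for equal costs. Pashkovich and Skitsko~\cite{PS} later removed the assumption on the costs.

In this work, we give a simpler proof of the PTAS. The obstacle is the inverse degree in the objective. Sampling estimates degrees only up to a small multiple of $n$, and such an error can ruin the payment to a node of low degree. Deleting the low-degree nodes lowers the degrees of their neighbors, which raises other payments and forces further deletions. Both earlier proofs analyze this cascade. Ours avoids it.

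\subsection*{Our Results and Techniques}

\noindent\textbf{Main Result (Informal) (Theorem~\ref{thm:ptas}):}
For graph supermodular rewards and arbitrary nonnegative costs, a randomized algorithm finds a contract within an additive $O(\epsilon)$ of optimal, with probability at least $1-\frac1n$, in time $n^{O(1/\epsilon^4)}$.

\medskip
This contains the PTAS of \cite{DDPP}, whose running time is $n^{O(\log(1/\epsilon)/\epsilon^4)}$, and the PTAS of \cite{PS}.

Our starting point is that the principal pays only the agents she selects. Suppose that each node $v$ of an optimal set $S^*$ is kept with probability $p_v$. Then $v$ can afford to have its degree scaled by $p_v$, because the two factors cancel in its expected payment. We therefore look for weights such that
\begin{equation}\label{eq:idea}
  \sum_{u\in\mathcal N(v)}p_u\;\ge\;(1-\epsilon)\,p_v\deg_{S^*}(v)+\epsilon^2n
  \qquad\text{whenever }p_v>0.
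\end{equation}
These inequalities are the first-order conditions for maximizing a quadratic function of $p$. Comparing the maximizer with the indicator of $S^*$ shows that it keeps all but $\epsilon n^2$ of the edges. We call the maximizer a \emph{fractional core}. Its analysis (Lemma~\ref{lem:core}) takes a few lines and does not involve the costs.

We keep the outline of the algorithm in \cite{DDPP}: estimate degrees from a sample, solve a linear program, and round. With~\eqref{eq:idea} in hand, the analysis of these steps becomes routine. The first term on the right bounds the payments, and the margin $\epsilon^2n$ covers the additive errors in the degrees. We need no lower bound on $|S^*|$, no deletion process or potential function, no sample lying wholly inside an unknown set, and no separate estimates for low and high degrees. The only outside tools are Hoeffding's and Markov's inequalities and polynomial-time linear programming.

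\subsection*{Related Work}

\paragraph{Contract Theory}
The model is due to Babaioff, Feldman and Nisan~\cite{BFN} and D\"utting et al.~\cite{DEFK}. For recent results on other reward classes, see \cite{FSS,EFMS}. The two papers closest to ours are \cite{DDPP} and \cite{PS}.

Deo-Campo Vuong et al.\ pass to the $\epsilon n/3$-core of $S^*$. They control the payments by showing that $\sum_{v\in S}1/(\deg_S(v)+1)$ does not increase when a node of minimum degree is deleted, an argument that relies on equal costs. Our linear program is theirs, with additive margins in place of multiplicative ones. We do not revisit their hardness theorem or their single-agent algorithm.

Pashkovich and Skitsko use an iterated ``pseudo-coring'' procedure, which guarantees degree $\Omega(n/\log\log n)$ for all but the very cheap agents. This is too small to estimate by sampling. They therefore divide the agents into four classes and modify the solution of their linear program before rounding it. Their program includes, for one class, a constraint that bounds a node's weighted degree below by a multiple of its own weight, as~\eqref{eq:idea} does. Their rounding, like ours, succeeds with constant probability and is repeated. In a fractional core every node of positive weight has weighted degree $\Omega(n)$, so we need neither the classes nor the modification.

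\paragraph{Dense Graphs and Quadratic Programs}
The combination of exhaustive sampling, linear programming and randomized rounding comes from Arora, Karger and Karpinski~\cite{AKK}, and Lemmas~\ref{lem:sample} and~\ref{lem:round} are versions of their arguments. Reading structure from the maximizer of a quadratic form on a graph goes back to Motzkin and Straus~\cite{MS}. Lemma~\ref{lem:core} also echoes the folklore fact that a set maximizing $|E(S)|-\tau|S|$ has minimum degree at least $\tau$. To our knowledge, the fractional core and its use to bound payments are new.

\section{Preliminaries}

\paragraph{Graph Notation}
Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and adjacency matrix $A$. We write $\mathcal N(v)$ for the neighborhood of $v$, $E(S)$ for the set of edges inside $S$, and $\deg_S(v)=|\mathcal N(v)\cap S|$. For weights $p\in[0,1]^V$, the \emph{weighted degree} of $v$ is $(Ap)_v=\sum_{u\in\mathcal N(v)}p_u$.

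\paragraph{The Principal's Problem}
Agent $v$ has effort cost $c_v/\binom n2$, where $c_v\ge0$. When the agents in $S$ work, the expected reward $R(S)$, the total share $P(S)$ that must be paid, and the principal's utility $\mu(S)$ are
\[
  R(S)=\frac{|E(S)|}{\binom n2},\qquad
  P(S)=\sum_{v\in S}\frac{c_v}{\deg_S(v)},\qquad
  \mu(S)=\bigl(1-P(S)\bigr)R(S).
\]
We set $0/0=0$, and $\mu(S)=-\infty$ if some $v\in S$ has $c_v>0=\deg_S(v)$. The problem is to maximize $\mu$. The problem U-GSC of \cite{DDPP} is the case in which all $c_v$ are equal. Numerical inputs are rational, and our running times omit a factor polynomial in their bit length.

Fix a maximizer $S^*$ with $\deg_{S^*}(v)>0$ for all $v\in S^*$. One exists because dropping an isolated node affects no edge and no other degree. Either $S^*$ is empty or $R(S^*)>0$, so $\mu(S^*)\ge\mu(\emptyset)=0$ gives $P(S^*)\le1$.

\paragraph{Parameters and Concentration}
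Throughout, $\epsilon\in(0,\frac17]$ and
\[
  \eta=\epsilon^2/3,\qquad m=\lceil\eta^{-2}\ln(2n)\rceil .
\]
If $X$ is a sum of $N\ge m$ independent random variables with values in $[0,1]$, then Hoeffding's inequality~\cite{Hoeffding} gives
\begin{equation}\label{eq:hoeffding}
  \Pr\bigl[\,|X-\mathbb EX|>\eta N\,\bigr]\le2e^{-2\eta^2N}\le\frac1{2n^2}.
\end{equation}

\section{Additive PTAS for Graph Supermodular Contracts}\label{sec:ptas}

Our algorithm will take time $2^m\cdot\mathrm{poly}(n,m)=n^{O(1/\epsilon^4)}$. When $n\le m$, that is enough to try every subset of $V$. We therefore assume in this section that $n>m$, and in particular that $n>9/\epsilon^4$.

\subsection{Two Building Blocks}

The first building block estimates weighted degrees with respect to unknown weights. Draw nodes $u_1,\dots,u_m$ independently and uniformly from $V$. For each $I\subseteq\{1,\dots,m\}$, define
\begin{equation}\label{eq:estimate}
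  b^I_v=\frac nm\,\bigl|\{i\in I:u_i\in\mathcal N(v)\}\bigr|-2\eta n\qquad(v\in V).
\end{equation}
The shift by $2\eta n$ makes these underestimates for a good choice of $I$.

\begin{lemma}[Sampling]\label{lem:sample}
Fix $p\in[0,1]^V$. With probability at least $1-\frac1{2n}$, there is a set $I$ for which $b=b^I$ satisfies
\begin{equation}\label{eq:sandwich}
  (Ap)_v-\epsilon^2n\;\le\;b_v\;\le\;(Ap)_v-\eta n\qquad\text{for all }v\in V.
\end{equation}
\end{lemma}

The proof is one application of~\eqref{eq:hoeffding} and appears in Appendix~\ref{sec:missing}.

\subsection*{Existence of a Fractional Core}

The second building block provides weights for which even the lower bound in~\eqref{eq:sandwich} is good enough. They are used only in the analysis, and the algorithm never computes them.

\begin{lemma}[Fractional Core]\label{lem:core}
For every $S\subseteq V$ there is a vector $p\in[0,1]^V$, zero outside $S$, such that the numbers $\ell_v=(Ap)_v-\epsilon^2n$ satisfy
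\begin{enumerate}
  \item[(a)] $\ell_v\ge(1-\epsilon)\,p_v\deg_S(v)$ whenever $p_v>0$;
  \item[(b)] $\sum_vp_v\ell_v\ge2|E(S)|-2\epsilon n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Over the compact set of vectors in $[0,1]^V$ that vanish outside $S$, let $p$ maximize
\[
  Q(p)=p^{\top}\!Ap-(1-\epsilon)\sum_{v}\deg_S(v)\,p_v^2-2\epsilon^2n\sum_vp_v .
\]
If $p_v>0$, then decreasing $p_v$ is feasible and cannot increase $Q$. Hence
\[
  0\le\frac12\,\frac{\partial Q}{\partial p_v}=\ell_v-(1-\epsilon)\,p_v\deg_S(v),
\]
which is (a). For (b), note that
\[
  \sum_v\deg_S(v)\,p_v^2=\sum_{uv\in E(S)}(p_u^2+p_v^2)\ge\sum_{uv\in E(S)}2p_up_v=p^{\top}\!Ap .
\]
Comparing $p$ with the indicator vector $\mathbf 1_S$ now gives
\[
  \epsilon\sum_vp_v\ell_v
  =\epsilon\,p^{\top}\!Ap-\epsilon^3n\sum_vp_v
  \ge Q(p)\ge Q(\mathbf 1_S)
  =2\epsilon|E(S)|-2\epsilon^2n|S| .
\]
Divide by $\epsilon$ and use $|S|\le n$.
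\end{proof}

\subsection{The Main Algorithm and Its Analysis}

Given estimates $b$ and an integer $k$, let $H=\{v:b_v>0\}$. The following program treats $b_v$ as a degree promised to $v$. It minimizes the resulting payments, subject to promising a total degree of at least $k$ and keeping each promise with a margin.
\begin{align*}
  \LP(b,k):\qquad\min\quad&\sum_{v\in H}\frac{c_v}{b_v}\,x_v\\
  \text{s.t.}\quad&\sum_{v\in H}b_vx_v\ge k,\\
  &(Ax)_v\ge b_v+\eta n\quad\text{for all }v\in H,\\
  &x\in[0,1]^V,\quad x_v=0\text{ for all }v\notin H.
\end{align*}
Let $\Round(x)$ be the random set that contains each node $v$ independently with probability $x_v$. Because of the margin, rounding is likely to keep all the promises at once.

\begin{lemma}[Rounding]\label{lem:round}
Let $b=b^I$ for some $I$, and let $x$ be feasible for $\LP(b,k)$ with objective value at most $W$. With probability at least $\epsilon/2$, the set $T=\Round(x)$ satisfies
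\[
  P(T)\le\frac W{1-\epsilon}\qquad\text{and}\qquad 2|E(T)|\ge k-\eta n^2 .
\]
\end{lemma}

The proof combines~\eqref{eq:hoeffding} with Markov's inequality and also appears in Appendix~\ref{sec:missing}.

\subsection*{Assembling the PTAS}

Algorithm~\ref{alg:ptas} tries every $I$ and every $k$.

\begin{algorithm}[ht]
\caption{Additive PTAS for Graph Supermodular Contracts}\label{alg:ptas}
\textbf{Input:} A graph $G=(V,E)$, costs $c_v\ge0$, and $\epsilon\in(0,\frac17]$.
\begin{algorithmic}
  \State If $n\le m$, try all subsets of $V$ and return the best.
  \State Draw $u_1,\dots,u_m$ independently and uniformly from $V$.
  \For{each $I\subseteq\{1,\dots,m\}$ and $k\in\{0,\dots,n^2\}$ such that $\LP(b^I,k)$ is feasible}
    \State Compute an optimal solution $x$, and record $n$ independent draws of $\Round(x)$.
  \EndFor
  \State \Return the set with the largest utility $\mu$ among $\emptyset$ and the recorded sets.
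\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
For every graph on $n\ge2$ nodes, all nonnegative costs, and every $\epsilon\in(0,\frac17]$, Algorithm~\ref{alg:ptas} runs in time $n^{O(1/\epsilon^4)}$. With probability at least $1-\frac1n$, it returns a set of utility at least $\mu(S^*)-6\epsilon$.
\end{theorem}

\begin{proof}
If $n\le m$, the algorithm finds an optimum among $2^n\le2^m$ sets. Otherwise it solves at most $2^m(n^2+1)$ linear programs of polynomial size. Since $2^m=n^{O(1/\epsilon^4)}$, only the utility guarantee for $n>m$ remains.

Let $p$ and $\ell$ be given by Lemma~\ref{lem:core} for $S=S^*$. By Lemma~\ref{lem:sample}, except with probability $\frac1{2n}$, some $b=b^I$ satisfies $\ell_v\le b_v\le(Ap)_v-\eta n$ for all $v$. Fix such a sample and such a $b$, and let $k=\lfloor\sum_vp_vb_v\rfloor$.

We claim that $p$ is feasible for $\LP(b,k)$. Whenever $p_v>0$, part (a) gives
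\begin{equation}\label{eq:key}
  b_v\ge(1-\epsilon)\,p_v\deg_{S^*}(v)>0 .
\end{equation}
So $p$ vanishes outside $H$, and $0\le k\le n^2$. The first constraint holds by the choice of $k$, and the degree constraints are the upper bounds on $b_v$. This proves the claim. By~\eqref{eq:key} and part (b), respectively,
\[
  \sum_{v\in H}\frac{c_v}{b_v}\,p_v\le\frac{P(S^*)}{1-\epsilon}
  \qquad\text{and}\qquad
  k\ge2|E(S^*)|-2\epsilon n^2-1 .
\]

The algorithm therefore rounds a solution of $\LP(b,k)$ of value at most $W=P(S^*)/(1-\epsilon)$. The probability that all $n$ draws fail the conclusion of Lemma~\ref{lem:round} is at most $e^{-\epsilon n/2}\le e^{-\eta^2m}\le\frac1{2n}$. Thus, with overall probability at least $1-\frac1n$, some recorded set $T$ satisfies
\[
  P(T)\le\frac{P(S^*)}{(1-\epsilon)^2}\le P(S^*)+3\epsilon
  \qquad\text{and}\qquad
  R(T)\ge R(S^*)-\frac{(2\epsilon+\eta)n^2+1}{n(n-1)}\ge R(S^*)-3\epsilon .
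\]
The first bound uses $P(S^*)\le1$ and $(1-\epsilon)^{-2}\le1+3\epsilon$ for $\epsilon\le\frac17$. The second uses $\eta n^2+3\epsilon n+1\le\epsilon n^2$, which holds because each term on the left is at most $\epsilon n^2/3$ when $n>9/\epsilon^4$. Finally, $R(T)$ and $1-P(S^*)$ lie in $[0,1]$, so
\[
  \mu(T)\ge\bigl(1-P(S^*)\bigr)R(T)-3\epsilon\ge\mu(S^*)-6\epsilon .\qedhere
\]
\end{proof}

\section{Open Problems}

The sample in Algorithm~\ref{alg:ptas} has logarithmic size because we estimate all $n$ degrees at once. We leave open whether the power of $n$ in the running time can be made independent of $\epsilon$ for arbitrary costs.

Our argument also does not address general supermodular rewards, a question raised in \cite{DDPP}. Lemma~\ref{lem:core} uses the fact that marginal contributions are linear in the weights. This already fails for rewards that count the edges of a $3$-uniform hypergraph, which makes that case a natural next step.

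\appendix
\section{Deferred Proofs from Section~\ref{sec:ptas}}\label{sec:missing}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
It suffices to show that a random $I$ works with probability at least $1-\frac1{2n}$. Put each $i$ in $I$ independently with probability $p_{u_i}$. For each $v$, the count in~\eqref{eq:estimate} is then a sum of $m$ independent indicators, each with mean $(Ap)_v/n$. By~\eqref{eq:hoeffding} and a union bound, except with probability $\frac1{2n}$, we have $|b^I_v+2\eta n-(Ap)_v|\le\eta n$ for all $v$. This is~\eqref{eq:sandwich}, since $3\eta=\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Note that $T\subseteq H$ and that $0<b_v\le n$ on $H$. So each $\deg_T(v)$, and also $\frac1n\sum_{v\in T}b_v$, is a sum of $n>m$ independent variables in $[0,1]$. By feasibility, the mean of $\deg_T(v)$ is at least $b_v+\eta n$ for $v\in H$, and the mean of the last sum is at least $k/n$. By~\eqref{eq:hoeffding}, except with probability $\frac{n+1}{2n^2}\le\frac1n\le\frac\epsilon2$,
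\[
  \deg_T(v)\ge b_v\ \text{ for all }v\in H
  \qquad\text{and}\qquad
  \sum_{v\in T}b_v\ge k-\eta n^2 .
\]
The nonnegative variable $Z=\sum_{v\in T}c_v/b_v$ has mean at most $W$. By Markov's inequality, $Z\le W/(1-\epsilon)$ with probability at least $\epsilon$. Hence all these bounds hold together with probability at least $\epsilon/2$. When they do, $P(T)\le Z\le W/(1-\epsilon)$ and $2|E(T)|=\sum_{v\in T}\deg_T(v)\ge k-\eta n^2$.
\end{proof}

\end{document}
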